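# The loss of convexity of linear interpolation operators: an obstruction in the plane and the best constant for $P_1$ elements

Claude

*Autonomous unpublished manuscript*

**Abstract :** Choné and Le Meur observed that, on a regular grid, the $P_1$ and $P_2$ interpolants of $\max(x,y)$ have Hessians whose negative part does not tend to zero. We ask whether other nodes or other basis functions can remove this defect. In the plane they cannot. For every sequence of linear interpolation operators whose nodes become dense in a bounded convex domain, there is a Lipschitz convex function for which the negative part exceeds, along a subsequence, an absolute fraction of the mass of its own Hessian. This is false in every other dimension. Lagrange elements of fixed degree still have such a defect in every dimension $d\ge2$, on all simplicial meshes whose size tends to zero. For $P_1$ elements on a square, the infimum over these meshes of the worst fraction is $\sqrt3/\pi-1/3$.

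**Keywords :** convexity, interpolation, finite elements, Hessian measure, shape preservation

**AMS Classification Codes :** 26B25, 41A05, 41A29, 41A44, 65D05, 65N30

## 1 Introduction

We study the interpolation of convex functions by operators of the form

$$Tf=\sum_{p\in X}f(p)\,\phi_p,\qquad \phi_p(q)=\delta_{pq}\quad(p,q\in X).\tag{1}$$

Here $\Omega\subset\mathbb R^d$ is open, bounded and convex, and the set of nodes $X\subset\overline\Omega$ is finite. The $\phi_p$ are continuous on $\overline\Omega$, and their Hessians are finite measures on $\Omega$. We call any such $T$ an *interpolation operator*. The basis need not be local or piecewise polynomial.

Interpolants of convex functions occur in the discretization of variational problems with a convexity constraint, such as the monopolist's problem (see [6], [10]). They are seldom convex. Choné and Le Meur [10, Section 3.5] measure the failure by the mass $N(u)$ of the negative part of the measure $D^2u$. They take $f=\max(x,y)$ and a regular mesh of the unit square whose diagonals cross the line $x=y$. For the $P_1$ interpolant they find $N=2$ at every mesh size, which is the whole mass $\Delta f(\Omega)$ of the Hessian of $f$. For the $P_2$ interpolant, $N$ also stays away from zero.

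Is this the fault of the mesh, of the element, or of interpolation itself? Let $\mathcal C$ be the cone of Lipschitz convex functions on $\overline\Omega$. We define the *loss* of a sequence $(T_j)$ of interpolation operators as the least $\lambda\ge0$ such that

$$\limsup_{j\to\infty}N(T_jf)\le\lambda\,\Delta f(\Omega)\qquad\text{for all }f\in\mathcal C,\tag{2}$$

with $\lambda=\infty$ if there is none. Loss zero means that convexity is recovered in the limit. The $P_1$ example above has loss at least 1.

Our main result is that in the plane the loss is bounded below by a positive absolute constant as soon as the nodes become dense. We assume no regularity of the nodes and no stability or accuracy of the operators. In dimension 1 and in dimensions $d\ge3$, loss zero can be achieved on any nodes that become dense.

We then consider Lagrange elements of a fixed degree, on simplicial meshes of arbitrary shape whose size tends to zero. Their loss is positive in every dimension $d\ge2$. For $P_1$ elements on a square, its infimum over all such sequences of meshes is

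$$\frac{\sqrt3}{\pi}-\frac13=0.2179\ldots$$

Section 2 deals with arbitrary bases. Section 3 deals with finite elements and ends with a comparison with earlier work. Section 4 lists what remains open.

## 2 Interpolation through an arbitrary basis

### 2.1 Generalities

For a symmetric matrix $A$, the sum of the moduli of the negative eigenvalues is

$$\operatorname{tr}A_-=\max\{-M:A\ ;\ 0\le M\le I\}.$$

If $D^2u=P\mu$ with $\mu$ a positive measure, we set $N(u;E)=\int_E\operatorname{tr}P_-\,d\mu$ and $N(u)=N(u;\Omega)$. This quantity is sublinear in $u$, vanishes for convex $u$, and does not change when an affine function is added. The total variation of $D^2u$ in the trace norm is the measure

$$|D^2u|=\Delta u+2N(u;\cdot).\tag{3}$$

We write $\rho(x)=\operatorname{dist}(x,X)$ and call $h=\sup_\Omega\rho$ the fill distance. We say that $T$ is *exact* if it reproduces the affine functions.

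Our test functions are the *hinges*

$$f_\ell(x)=\tfrac12|n\cdot x-b|,\qquad \ell=(n,b)\in\mathbb S^{d-1}\times\mathbb R.$$

Let $dn$ be the uniform probability on the sphere and $d\ell=dn\,db$. Since $\Delta f_\ell$ is the surface measure of the hyperplane $n\cdot x=b$, we have $\int\Delta f_\ell(\Omega)\,d\ell=|\Omega|$. For exact $T$ we put

$$\overline N(T;E)=\int N(Tf_\ell;E)\,d\ell .$$

This is a measure in $E$. Only the set $\Lambda$ of those $\ell$ whose hyperplane meets $\Omega$ contributes. The next lemma turns a lower bound on this average into a lower bound on the loss.

**LEMMA 1** *Let $(T_j)$ be exact interpolation operators with finite loss $\lambda$. Assume that for each $f\in\mathcal C$ the sequence $T_jf$ is bounded on compact subsets of $\Omega$. Then, for every open $U\Subset\Omega$,*

$$\limsup_j\overline N(T_j;U)\le\lambda|\Omega|.$$

**Proof of Lemma 1.** Take $\chi\in C_c^\infty(\Omega)$ with $1_U\le\chi\le1$. By (3),

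$$|D^2T_jf|(U)\le\int T_jf\,\Delta\chi+2N(T_jf),$$

which is bounded in $j$ for each $f\in\mathcal C$. On the Banach space of summable families $(a_\ell)_{\ell\in\Lambda}$, consider the continuous seminorms

$$a\mapsto\Big|D^2T_j\Big(\sum a_\ell f_\ell\Big)\Big|(U).$$

They are pointwise bounded, because $\sum a_\ell f_\ell\in\mathcal C-\mathcal C$. By the Banach–Steinhaus theorem, $N(T_jf_\ell;U)$ is bounded uniformly in $j$ and $\ell$. As $\Lambda$ has finite measure, the reverse Fatou lemma and (2) give the result. □

### 2.2 Dimensions other than two

**THEOREM 2** *Let $d=1$ or $d\ge3$, and let $X_j\subset\overline\Omega$ be finite sets whose fill distances tend to zero. There are interpolation operators $T_j$ with nodes $X_j$ whose loss is zero, and such that $T_jf\to f$ uniformly for every $f\in\mathcal C$.*

**Proof of Theorem 2.** For $d=1$, take the broken line through the data, continued affinely beyond the extreme nodes.

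Let $d\ge3$. We drop the index $j$, and assume $h<1$ and $B(0,a)\subset\Omega$. Let $\delta=h^{1/3}$ and let $\eta$ be a standard mollifier of radius $a\delta$. For a function $g$ on $\Omega$, set $g_\delta(x)=(g*\eta)((1-\delta)x)$ on $\overline\Omega$. Let $Rf(x)$ be the value of $f$ at a node nearest to $x$, and let $Sf=(Rf)_\delta$.

If $f\in\mathcal C$ is 1-Lipschitz, then $f_\delta$ is convex, $|Rf-f|\le h$, and $|D^2(Sf-f_\delta)|\le Ch\delta^{-2}$ pointwise. Hence

$$\|Sf-f\|_\infty+N(Sf)\le Ch^{1/3}.\tag{4}$$

Fix $\psi\in C_c^\infty(B(0,1))$ with $\psi(0)=1$, and put

$$Tf=Sf+\sum_{p\in X}(f-Sf)(p)\,\psi\Big(\frac{\cdot-p}{r}\Big).$$

For small $r$ the bumps have disjoint supports and $T$ has the form (1). The Hessian of each bump has mass at most $Cr^{d-2}$. If also $r^{d-2}\operatorname{card}X\le1$, then (4) holds for $T$, with another constant. □

### 2.3 An obstruction in the plane

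When $d=2$, the Hessian of a bump keeps its mass as the bump shrinks, so the last step fails. No other construction can replace it.

**THEOREM 3** *There are absolute constants $c_0>0$ and $K$ with the following property. Let $\Omega\subset\mathbb R^2$ be open, bounded and convex, and let $T$ be an exact interpolation operator with fill distance $h$. Then, for every open $U\subset\Omega$,*

$$\overline N(T;U)\ge c_0\,\big|\{x\in U\ ;\ \operatorname{dist}(x,\partial U)>2Kh\}\big|.$$

The proof compares two facts at the centre of a hole in the set of nodes. A linear operator must make an error there on some hinges, since a combination of hinges can vanish outside the hole. A nearly convex interpolant makes almost no error, since most long thin strips contain a node.

We first need Jensen's inequality with an error term. This is where the dimension matters.

**LEMMA 4** *Let $U\subset\mathbb R^2$ be open, and let $u$ be continuous on $U$ with $D^2u$ a measure. Let $S\subset U$ be a closed triangle with vertices $p_1,p_2,p_3$, which contains the disc $B(x,\operatorname{diam}S/R)$. If $\xi_i$ are the barycentric coordinates of $x$, then*

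$$u(x)\le\sum_i\xi_iu(p_i)+C(R)\,N(u;U).$$

**Proof of Lemma 4.** A fine enough mollification $\tilde u$ of $u$ satisfies $N(\tilde u;S)\le N(u;U)$. It therefore suffices to treat smooth $u$, with $N=N(u;S)$ on the right. We may assume $u(p_i)=0$.

Composition with an affine map of linear part $A$ multiplies $N$ by at most $\|A\|^2/|\det A|$. At the cost of a factor $CR^2$, we may thus take $S$ equilateral of height 1. The barycentric coordinates are then the distances to the sides.

Let $\kappa=\min(1/R,1/6)$, and let $S_\kappa$ be the set where all three coordinates are at least $\kappa$. It contains $x$. Let $m$ be the maximum of $u$ on $S_\kappa$, attained at $y$. Let $p$ be a vertex whose coordinate at $y$ is at least $1/3$.

All coordinates of $y'=p+\frac65(y-p)$ are at least $6\kappa/5$, so $D=B(y',\kappa/5)$ lies in $S_\kappa$. For $0<s\le1$, let $g(s)$ be the mean of $u$ over $D_s=p+s(D-p)$. Then $g(0^+)=0$, $g(1)\le m$, and $D_{5/6}$ is centred at $y$.

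In polar coordinates about $y$ we have $D^2u(e_\theta,e_\theta)=u_r/r+u_{\theta\theta}/r^2$. So the mean of $u$ on a circle $\partial B(y,r)\subset S$ equals

$$u(y)+\frac1{2\pi}\int_{B(y,r)}D^2u(e_\theta,e_\theta).$$

It follows that $m\le g(5/6)+N/2\pi$.

Next let $\omega=\operatorname{tr}(D^2u)_-$. Since $(\operatorname{diam}S)^2\le2$,

$$g''(s)\ge-\frac{2}{s^2|D|}\int_{D_s}\omega .$$

The Green function of $[0,1]$ satisfies $0\le G(t,s)\le s$. Therefore

$$g(5/6)\le\frac56m+\frac2{|D|}\int_S\omega(z)\int_0^1 1_{D_s}(z)\,\frac{ds}s\,dz .$$

If $z\in D_s$, then $\kappa\le|z-p|/s\le2$, so the inner integral is at most $\log(2/\kappa)$. Altogether $m\le\frac56m+C(\kappa)N$, which proves the lemma. □

For a unit vector $n$, let $t$ be its image under the rotation by $-\pi/2$. We use the coordinates $(s,z)=(t\cdot y,\,n\cdot y)$ and define the half-strips

$$\Sigma_\pm(n)=\{\pm s>20,\ \varepsilon/2<z<\varepsilon\}.$$

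**LEMMA 5** *For each $\varepsilon\in(0,1)$ there is $K\ge100$ such that the following holds. Suppose every point of $B(0,K)$ is within distance 2 of a finite set $X$. Then, for all $n$ outside a set of probability at most $\varepsilon$, each of $\Sigma_+(n)$ and $\Sigma_-(n)$ contains a point of $X\cap B(0,K)$.*

**Proof of Lemma 5.** By reflection it suffices to treat $\Sigma_+$, with probability $\varepsilon/2$. Let $\theta$ be the polar angle of $t$. A point with polar coordinates $(r,\alpha)$, $r\ge30$, lies in $\Sigma_+(n)$ when

$$\arcsin(\varepsilon/2r)<\alpha-\theta<\arcsin(\varepsilon/r).$$

These $\theta$ form an interval of length at least $\varepsilon/2r$, within $2/r$ of $\alpha$.

Let $m=\lceil160/\varepsilon\rceil$ and $K=4m^k$. Divide the circle repeatedly into $m$ equal arcs. Consider an arc of generation $i$, with $1\le i\le k$, and let $\gamma=2\pi m^{-i}$ be its length. Take the point of radius $r_0=20/\gamma$ in the direction of its midpoint, and a point $q\in X$ within distance 2 of it.

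Then $q\in B(0,K)$, its radius lies in $[r_0/2,2r_0]$, and its angle is within $4/r_0$ of the midpoint. The interval attached to $q$ is thus within $8/r_0<\gamma/2$ of the midpoint. Its length is at least $\varepsilon\gamma/80\ge2\gamma/m$. So it contains one of the $m$ sub-arcs, up to endpoints.

Hence the proportion of $\theta$ for which $\Sigma_+(n)$ misses $X\cap B(0,K)$ is at most $(1-1/m)^k$. We choose $k$ to make this at most $\varepsilon/2$. □

**Proof of Theorem 3.** The constant $K$ is that of Lemma 5, for an absolute $\varepsilon$ chosen in Step 2. In the first two steps we assume

$$B:=B(0,K)\subset\Omega,\qquad\rho(0)=1,\qquad\rho\le2\ \text{ on }B,\tag{5}$$

and we prove that $\overline N(T;B)\ge c_1$ for an absolute $c_1>0$. Set $e(f)=Tf(0)-f(0)$. This is a finite combination of point values, and it vanishes on affine functions.

*Step 1: linearity forces an error.* Fix a radial $\psi\in C_c^\infty(B(0,1))$ with $\psi(0)=1$. Fourier inversion in polar coordinates gives

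$$\psi(y)=\int g(n\cdot y)\,dn,\qquad g(s)=\frac1{4\pi}\int_{\mathbb R}\hat\psi(r)\,|r|\,e^{irs}\,dr .$$

Let $w=g''$. The function $|r|^3\hat\psi(r)$ is integrable and its fourth derivative is a finite measure, so $|w(b)|\le C(1+|b|)^{-4}$. The function $g(s)-\int\frac12|s-b|\,w(b)\,db$ is affine. Hence $\psi$ differs from $\int w(b)f_\ell\,d\ell$ by an affine function.

As $\psi$ vanishes at every node, $e(\psi)=-1$. Therefore

$$\int|e(f_\ell)|\,d\ell\ge\frac1{\|w\|_\infty}.\tag{6}$$

*Step 2: the error is small unless convexity is lost.* Since $(n,b)$ and $(-n,-b)$ define the same hinge, we consider $b\ge0$. Let $u$ be the interpolant of $(n\cdot y-b)_+$, and let $N_\ell=N(Tf_\ell;B)$. By exactness, $e(f_\ell)=u(0)$ and $N(u;B)=N_\ell$.

In the coordinates $(s,z)$, choose nodes $p$, $q_\pm$, $q_0$ within distance 2 of $(0,-10)$, $(\pm30,-30)$, $(0,30)$ respectively. Moving the vertices of a triangle by at most 2 changes its support function by at most 2. Thus

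$$B(p,1)\subset\operatorname{conv}(0,q_-,q_+),\qquad B(0,1)\subset\operatorname{conv}(q_0,q_-,q_+).\tag{7}$$

Both triangles lie in $B$ and have diameter less than 100. In the first, the barycentric coordinate of $p$ for the vertex $0$ is at least $1/100$. Now $u$ vanishes at $p$ and $q_\pm$, and $u(q_0)\le(32-b)_+$. Lemma 4, applied to the two triangles, gives

$$-CN_\ell\le u(0)\le(32-b)_++CN_\ell .\tag{8}$$

Suppose that $n$ is not exceptional in Lemma 5, and take nodes $a_\pm\in\Sigma_\pm(n)\cap B$. On the half of $[p,a_\pm]$ next to $p$ we have $z\le-3$, and on the other half $\pm s\ge9$. On $[a_-,a_+]$ we have $z>\varepsilon/2$. So the triangle $(p,a_-,a_+)$ contains $B(0,\varepsilon/2)$. Its diameter is at most $2K$, and Lemma 4 improves the upper bound in (8) to

$$u(0)\le(\varepsilon-b)_++C(\varepsilon)N_\ell .$$

Integrating over $b\ge0$ and $n$, and doubling, we obtain

$$\int|e(f_\ell)|\,d\ell\le32^2\varepsilon+\varepsilon^2+C(\varepsilon)\,\overline N(T;B).$$

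Fix $\varepsilon$ so that $1025\,\varepsilon\le1/(2\|w\|_\infty)$. Comparison with (6) gives $\overline N(T;B)\ge c_1$.

In the plane, $N$ is invariant under dilation of the variable, whereas $f_\ell$ and $db$ each scale like a length. We have therefore proved

$$\overline N\big(T;B(y,K\rho(y))\big)\ge c_1\,\rho(y)^2\tag{9}$$

whenever $\rho(y)>0$, this disc lies in $\Omega$, and $\rho\le2\rho(y)$ on it. Call such a disc *admissible*.

*Step 3: covering by admissible discs.* Let $V=\{x\in U;\ \operatorname{dist}(x,\partial U)>2Kh\}$ and $x_0\in V\setminus X$. As long as $B(x_i,K\rho(x_i))$ contains a point where $\rho>2\rho(x_i)$, choose one and call it $x_{i+1}$. By induction,

$$|x_i-x_0|<K\rho(x_i)\le Kh,$$

and all these discs lie in $U$. Since $\rho\le h$, the process stops. Its last disc is admissible and contains $x_0$.

By Vitali's covering lemma there are disjoint admissible discs $B(y_i,K\rho(y_i))\subset U$ whose fivefold dilates cover $V\setminus X$. Summing (9) over them gives

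$$\overline N(T;U)\ge c_1\sum_i\rho(y_i)^2\ge\frac{c_1}{25\pi K^2}\,|V|.\qquad\square$$

**COROLLARY 6** *On a bounded convex open subset of the plane, every sequence of interpolation operators whose fill distances tend to zero has loss at least $c_0$. The operators need not be exact.*

**Proof of Corollary 6.** Assume that the loss $\lambda$ is finite. Let $\Pi_j$ be affine interpolation at three nodes which tend to the vertices of a fixed nondegenerate triangle. Then

$$T_j'f=T_j(f-\Pi_jf)+\Pi_jf$$

is an exact interpolation operator with the same nodes. The function $-\Pi_jf$ is a combination of $\pm1,\pm x_1,\pm x_2$ with bounded nonnegative coefficients. By (2) for these six functions, $N(T_j(-\Pi_jf))\to0$. So the loss of $(T_j')$ is at most $\lambda$.

Let $x$ be at distance more than $100h_j$ from $\partial\Omega$. The two triangles (7), built around $x$ at scale $h_j$, give

$$|T_j'f(x)|\le C\big(\|f\|_\infty+N(T_j'f)\big).$$

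Thus Lemma 1 applies. With Theorem 3 it yields $c_0|U|\le\lambda|\Omega|$ for all open $U\Subset\Omega$. □

Both linearity and interpolation are needed here. The lower convex hull of the data is a convex interpolant on $\operatorname{conv}X$, but it is not linear in the data. The operator $S$ of Section 2.2 is linear and satisfies (4) in the plane too, but it does not interpolate.

Nor can the hinges be replaced by smooth functions. For $P_2$ elements on shape-regular meshes, the usual error estimates give $N(Tf)=O(h)$ for convex $f\in C^3(\overline\Omega)$, where $h$ is the mesh size.

## 3 Interpolation through Lagrange Finite Elements

In this section $d\ge2$ and $\Omega$ is a convex polytope. A *sequence of meshes* is a sequence of conforming simplicial meshes of $\overline\Omega$ whose largest diameter tends to zero. The simplices may degenerate.

We denote by $I_j^k$ the usual Lagrange interpolation of degree $k$. It is exact. Its Lebesgue constant does not depend on the shape of the simplices, so $I_j^kf\to f$ uniformly, and uniformly over the 1-Lipschitz functions. By Lemma 1, a bound

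$$\liminf_j\overline N(I_j^k;U)\ge c\,|U|\quad\text{for all open }U\Subset\Omega\tag{10}$$

implies that the loss is at least $c$.

### 3.1 A lower bound for $P_1$

For a unit vector $\nu$, put

$$Z(t)=\frac d2\big((d+2)t^2-1\big),\qquad c_d=\int Z(n\cdot\nu)_-\,dn .$$

In particular,

$$c_2=\frac1{2\pi}\int_0^{2\pi}(1+2\cos\varphi)_-\,d\varphi=\frac{\sqrt3}\pi-\frac13,\qquad c_3=\frac1{\sqrt5}.$$

For $P_1$ elements the defect already appears on the quadratic functions $q_n(x)=\frac12(n\cdot x)^2$.

**THEOREM 7** *For every sequence of meshes and every open $U\subset\Omega$,*

$$\liminf_j\int N(I_j^1q_n;U)\,dn\ge c_d|U|.$$

*Consequently the loss of $(I_j^1)$ is at least $c_d$.*

**Proof of Theorem 7.** For a quadratic form $Q$ we have

$$\int Q\,dn=\frac{\operatorname{tr}Q}d,\qquad\int(n\cdot\nu)^2Q(n)\,dn=\frac{\operatorname{tr}Q+2Q(\nu)}{d(d+2)}.$$

Hence $\int Z(n\cdot\nu)Q(n)\,dn=Q(\nu)$.

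Project the function $-1_{\{Z(n\cdot\nu)<0\}}$ orthogonally in $L^2(dn)$ onto the quadratic forms. By symmetry the result is $\alpha+\beta(n\cdot\nu)^2$, with $\alpha,\beta$ depending only on $d$. For every quadratic form $Q$,

$$\int Q(n)\big(\alpha+\beta(n\cdot\nu)^2\big)dn=-\int_{\{Z(n\cdot\nu)<0\}}Q\,dn\le\int Q_-\,dn .\tag{11}$$

The choice $Q(n)=Z(n\cdot\nu)$ in the equality shows that $\alpha+\beta=c_d$.

The Hessian of $I_j^1q_n$ is carried by the interior faces. On a face $F$ with unit normal $\nu_F$, its density is $J_F(n)\,\nu_F\otimes\nu_F$, where $J_F(n)$ is the jump of the normal derivative. As $I_j^1$ is linear, $J_F$ is a quadratic form in $n$.

Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, and apply (11) to each $J_F$:

$$\int N(I_j^1q_n;U)\,dn\ \ge\ \sum_F\Big(\int_F\chi\Big)\int J_F(n)\big(\alpha+\beta(n\cdot\nu_F)^2\big)dn .$$

The right-hand side equals

$$\iint I_j^1q_n\ (\alpha I+\beta\,n\otimes n):D^2\chi\ dx\,dn .$$

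Since $D^2q_n=n\otimes n$, it tends to $(\alpha+\beta)\int\chi$. This proves the first assertion.

On $\Omega$, the function $q_n$ is, up to an affine function, the integral of $f_{(n,b)}$ over the $b$ with $(n,b)\in\Lambda$. By sublinearity, (10) holds with $c=c_d$. □

### 3.2 Nearly optimal meshes

**THEOREM 8** *Let $\Omega=(0,1)^2$. For every $\lambda>c_2$ there is a sequence of quasi-uniform meshes, with all angles at least $30^\circ$, for which the loss of $(I^1_j)$ is at most $\lambda$. Thus the infimum of the loss of $P_1$ interpolation over all sequences of meshes is $\sqrt3/\pi-1/3$.*

The meshes are patchworks of equilateral lattices. The Hessian of a convex function may be singular, so the orientations must be equidistributed along every line and not only in area.

**Proof of Theorem 8.** Fix $\varepsilon>0$, and let $\mathcal P=\{A\ge0,\ \operatorname{tr}A=1\}$. For $f\in\mathcal C$, write $D^2f=P\mu$, where $\mu=\Delta f$ is finite on $\Omega$ and $P(x)\in\mathcal P$. The meshes will not depend on $f$.

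*Step 1: one lattice.* Let two equilateral triangles share an edge $E$ with unit normal $\nu$. They form an open rhombus $R=y+(0,1)a+(0,1)b$, with $E=[y+a,y+b]$. Assume $\overline R\subset\Omega$. The jump $J_E$ of the normal derivative of the interpolant satisfies

$$|E|J_E=\frac2{\sqrt3}\big(f(y+a+b)-f(y+a)-f(y+b)+f(y)\big)=\int_R\frac{4\,\nu\cdot P\nu-1}{3}\,d\mu .\tag{12}$$

Indeed, the mixed difference is the mean of $\partial_a\partial_bf$ over $R$, and the symmetric part of $a\otimes b$ is $|E|^2(\nu\otimes\nu-I/4)$. For nonsmooth $f$ one mollifies. The boundary of $R$ does not contribute, because the derivative of a $BV$ function in a given direction does not charge lines parallel to that direction.

Let $\nu_\alpha=(\cos\alpha,\sin\alpha)$ and

$$\Phi_\alpha(A)=\frac13\sum_{i=0}^2\big(4\,\nu_{\alpha+i\pi/3}\cdot A\,\nu_{\alpha+i\pi/3}-1\big)_-,\qquad A\in\mathcal P .$$

In an equilateral lattice with an edge normal $\nu_\alpha$, the open rhombi of each of the three families of edges are disjoint. By (12), any set of its edges contributes to $N$ at most the integral of $\Phi_\alpha(P)\,d\mu$ over the union of their rhombi.

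We have $\Phi_\alpha\le1$. The mean of $\Phi_\alpha(A)$ over $\alpha$ equals $c_2$ when $A$ has rank one. By convexity it is at most $c_2$ on $\mathcal P$. Fix $m$ such that, with $\alpha_k=k\pi/m$,

$$\frac1m\sum_{k=1}^m\Phi_{\alpha_k}\le c_2+\varepsilon\quad\text{on }\mathcal P.$$

*Step 2: the pattern.* Let $\beta:\mathbb R/\mathbb Z\to[0,1]$ be continuous and equal to 1 near $\frac1m\mathbb Z$, with $\int\beta\le\varepsilon$. Let $C_1\ge1$ be the absolute constant found in Step 3. Define a continuous function on $\mathbb R/\mathbb Z\times\mathcal P$ by

$$\Psi(s,A)=(1-\beta(s))\,\Phi_{\alpha_k}(A)+C_1\beta(s),\qquad\frac{k-1}m\le s\le\frac km .$$

Its mean in $s$ is at most $c_2+(1+C_1)\varepsilon$.

Let $g(y)=\cos2\pi y_1+2\cos2\pi y_2$. We claim that, for every continuous 1-periodic $F$,

$$\int_0^1F\big(Mg(y+st)\big)\,ds\to\int_0^1F\qquad(M\to\infty),$$

uniformly in $y\in\mathbb T^2$ and in the unit vector $t$.

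It suffices to check this for $F(s)=e^{2\pi ils}$ with $l\ne0$, along a sequence $(y_M,t_M)\to(y,t)$. The function $s\mapsto g(y+st)$ is analytic and not constant, so it has finitely many critical points in $[0,1]$. Outside small intervals around them, an integration by parts gives $O(1/M)$. This proves the claim.

The family $\Psi(\cdot,A)$, $A\in\mathcal P$, is compact in the uniform norm. We may therefore fix $M$ such that $G=Mg$ satisfies

$$\int_0^1\Psi\big(G(y+st),A\big)\,ds\le c_2+(2+C_1)\varepsilon\quad\text{for all }y,\ |t|=1,\ A\in\mathcal P.\tag{13}$$

*Step 3: the meshes.* Let $h=1/j$ and $H=\sqrt h$. Zone $k$ is the set of $x\in\Omega$ where $G(x/H)\in(\frac{k-1}m,\frac km)$ modulo 1. Let $\Gamma$ be the complement in $\overline\Omega$ of the zones.

As nodes, take first the points of $h\mathbb Z^2\cap\partial\Omega$. In zone $k$, take the points at distance at least $h$ from $\Gamma$ of an equilateral lattice with side $h$ and edge normal $\nu_{\alpha_k}$. Complete these to a maximal subset of $\overline\Omega$ with mutual distances at least $h$, and take a Delaunay triangulation.

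A node which is not on a given side of the square is at distance at least $\sqrt3h/2$ from it. So for a point beyond the line of that side, all nearest nodes lie on the side. Every circumcentre thus lies in $\overline\Omega$. By maximality, every circumradius is at most $h$. The edges have lengths in $[h,2h]$, and the angles are at least $30^\circ$.

No node was added at distance $2h$ or more from $\Gamma$. An edge at distance more than $10h$ from $\Gamma$ therefore separates two lattice triangles, and Step 1 applies to it.

For any other interior edge $E$, let $Q_E\subset\Omega$ be an open square of side $4h$ whose closure contains the two adjacent triangles. Then

$$|E||J_E|\le C\inf_{a\text{ affine}}\|f-a\|_{L^\infty(Q_E)}\le C\mu(Q_E).$$

The second inequality is the scale-invariant form of the embedding $W^{2,1}\subset L^\infty$ on a square, extended to $f$ by mollification. The squares $Q_E$ have bounded overlap and lie within $16h$ of $\Gamma$.

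As $h/H\to0$, for large $j$ we have $\beta(G(x/H))=1$ within $16h$ of $\Gamma\cap\Omega$. Summing over all edges, we obtain for an absolute $C_1$

$$N(I_j^1f)\le\int_\Omega\Psi\big(G(x/H),P(x)\big)\,d\mu+C_1\,\mu\{\operatorname{dist}(\cdot,\partial\Omega)\le16h\}.\tag{14}$$

The last term tends to zero.

*Step 4: the limit.* From any subsequence we can extract another along which the images of $\mu$ under $x\mapsto(x,\,x/H\bmod\mathbb Z^2)$ converge weakly on $\overline\Omega\times\mathbb T^2$. The limit has the form $\mu(dx)\sigma_x(dy)$, with $\sigma_x$ probability measures. The first marginal is fixed, and $P$ is a limit in $L^1(\mu)$ of continuous fields with values in $\mathcal P$. So we may pass to the limit in any integrand that is a continuous function of $(x,y,P(x))$.

The rows of $\operatorname{cof}D^2f$ are divergence-free. Test them against $H\chi(x)\zeta(x/H)$, with $\chi\in C_c^\infty(\Omega)$ and $\zeta\in C^\infty(\mathbb T^2)$. In the limit,

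$$\operatorname{cof}P(x)\int\nabla\zeta\,d\sigma_x=0$$

for $\mu$-almost every $x$. By separability this holds for all $\zeta$ at once.

The symmetric matrix $\operatorname{cof}P(x)$ is not zero. If $t$ is a unit vector in its range, then $\sigma_x$ is invariant under translations in the direction $t$. Averaging over these translations and using (13), we get

$$\int\Psi\big(G(y),P(x)\big)\,d\sigma_x(y)\le c_2+(2+C_1)\varepsilon .$$

By (14), $\limsup_jN(I^1_jf)\le\big(c_2+(2+C_1)\varepsilon\big)\mu(\Omega)$. As $\varepsilon$ is arbitrary, this proves the first assertion. The second follows with Theorem 7. □

### 3.3 Elements of higher degree

In the plane, Corollary 6 covers all degrees with a single constant. For $d\ge3$, the next result shows that Lagrange elements of fixed degree cannot do what the operators of Theorem 2 do.

**THEOREM 9** *Let $d\ge2$ and $k\ge2$. There is $c(d,k)>0$ such that the loss of $(I_j^k)$ is at least $c(d,k)$ for every sequence of meshes.*

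**Proof of Theorem 9.** For a symmetric matrix $B$, set

$$\Theta(B,n)=\operatorname{tr}B_-+|(I-n\otimes n):B|.$$

This vanishes only if $B$ is a multiple of $n\otimes n$.

Let $\kappa>0$. We first show that

$$\int_E\Theta\big(B(n,b),n\big)\,d\ell\ge c(d,\kappa)\|B\|\tag{15}$$

for every linear map $B$ from $\mathbb R^{d+1}$ to the symmetric matrices, and every $E\subset\mathbb S^{d-1}\times[-1,1]$ of measure at least $\kappa$.

Otherwise compactness gives a map $B\ne0$ for which the integrand vanishes on a set of positive measure. By analyticity, $B(n,b)$ is then a multiple of $n\otimes n$ for all $n$ and $b$. It follows that $B(0,1)=0$. For independent vectors $v,v'$, the tensor squares of $v$, $v'$ and $v+v'$ are independent, so additivity gives $B(v,0)=0$. This is a contradiction.

Next we show that every simplex $S$ satisfies

$$\iint_S\Theta\big(D^2I^kf_\ell(x),n\big)\,dx\,d\ell\ge c\,|S|,\qquad c=c(d,k)>0.\tag{16}$$

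By translation and dilation, assume that a longest edge of $S$ is $[0,v]$, with $|v|=1$. Let $W$ be the set of $(n,b)$ with $n\cdot v\ge\frac12$ and $\frac13\le b/(n\cdot v)\le\frac23$.

For $\ell\in W$, the value of $f_\ell$ at the node $\lfloor k/2\rfloor v/k$ is at least $1/18$ below the chord joining its values at $0$ and $v$. So $\sup_S|\partial_v^2I^kf_\ell|\ge4/9$. The equivalence of norms on polynomials is affine invariant, and gives

$$\int_S|\partial_v^2I^kf_\ell|\ge c\,|S|.\tag{17}$$

The signs of $n\cdot p-b$ at the nodes $p$ of $S$ divide $W$ into a bounded number of parts. One of them, $E$, has measure at least $\kappa(d,k)>0$. On $E$ the nodal values of $f_\ell$ are linear in $(n,b)$. Hence $D^2I^kf_\ell(x)=B_x(n,b)$ on $E$, for a linear map $B_x$. By (17), $\int_S\|B_x\|\,dx\ge c|S|$. Now (15) gives (16).

Finally let $u=I_j^kf_\ell$ and $\sigma=(I-n\otimes n):D^2u$. As measures, $|\sigma|\le\sigma+2N(u;\cdot)$. Moreover $(I-n\otimes n):D^2f_\ell=0$. For $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, we obtain

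$$\sum_S\int_S\chi\,\Theta(D^2u,n)\,dx\le3N(u;U)+\int(u-f_\ell)\,(I-n\otimes n):D^2\chi\,dx .$$

The last term tends to zero uniformly in $\ell$. Integrate over $\Lambda$ and apply (16) to the simplices on which $\chi=1$. Letting the interior of $\{\chi=1\}$ exhaust $U$ gives (10). □

### 3.4 Comment on the bibliography

The closest earlier statement that we know is Theorem 7 of [10]. It concerns one function, one family of meshes and the degrees 1 and 2. Aguilera and Morin [1] show that on some regular patterns the $P_1$ interpolant of a convex quadratic fails even a weak discrete convexity test. It is also a familiar theme that *exact* preservation of convexity calls for nonlinear interpolation; see [7] for $C^1$ interpolants of one variable. We know of no earlier lower bound on the negative part that is uniform over nodes and bases, nor of a determination of the best $P_1$ constant.

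The density of convex finite element functions is a different question. It fails for $P_1$ under a condition on the directions of the edges [10], [12]. Wachsmuth [16] proved that it holds from degree 2 on, under a mild assumption on the meshes. Corollary 6 shows that in the plane no linear interpolation procedure can produce such approximations of all Lipschitz convex functions, even up to a vanishing negative part. The recovery of convex functions from point values is also studied in [5].

When the mesh may depend on the function, a suitable triangulation of the nodes makes the $P_1$ interpolant convex [13]. More generally, piecewise affine functions are dense in energy for the total variation (3) [3], [4]. Those constructions use patches of rotated grids aligned with the Hessian. Theorems 7 and 8 give the cost of choosing the meshes in advance. The special role of point values in dimension two for functions with bounded Hessian is known from [11] and [4].

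Several of our tools are borrowed.

- The representation of a bump by hinges is Radon inversion, as used in [14].
- Lemma 5 is a visibility statement in the spirit of Pólya's orchard problem.
- The selection of admissible discs is the doubling argument of [15].
- The proof of Theorem 7 adapts the averaging argument for the minimality of the Fourier projection (see [8]). Indeed $1+2c_2$ is the Lebesgue constant of degree one.
- The meshes of Theorem 8 are completed as in [9], and the limit is taken by two-scale convergence [2].

## 4 Conclusion

The defect found in [10] is a property of linear interpolation in the plane. Once the nodes become dense, no choice of nodes or basis removes it for all Lipschitz convex functions. In the other dimensions a suitable basis does remove it, but for $d\ge3$ Lagrange elements of fixed degree do not. For $P_1$ elements on a square, well-chosen meshes bring the loss arbitrarily close to $\sqrt3/\pi-1/3$, and no meshes do better.

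The constant $c_0$ given by our proof is very small. The infimum of the loss over all planar interpolation operators with nodes becoming dense in a square lies between $c_0$ and $\sqrt3/\pi-1/3$. We do not know its value. We also do not know the best $P_1$ constant for $d\ge3$.
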